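# Sharp Limits on Debiasing Smoothed Bellman Error Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Touati and Vincent (2020) for SBEED at temperature $\lambda$ contains the bias $\lambda L$, where $L=\ln|\mathcal A|/(1-\gamma)$. We determine how far this term can be improved at long horizons. Under their assumptions, no batch algorithm improves even its leading constant, whatever the sample size. We then allow function classes that are realizable at several temperatures above $\lambda$, as Richardson extrapolation would require. To divide the bias by $\rho>1$, it is necessary and sufficient to have $\rho^{(1+o(1))L/2}$ temperatures. With approximate realizability on a whole interval of temperatures, the approximation error must be doubly exponentially small, with the same sharp exponent. The analysis rests on showing that the soft-optimal value function of every MDP extends holomorphically to a sector of complex temperatures of half-angle $(1-o(1))\pi/L$.

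## 1 Introduction

Entropy regularization replaces the maximum in the Bellman equation by a smooth function. *Smoothed Bellman Error Embedding* (SBEED; Dai et al., 2018) uses it to fit a value function and a policy from off-policy data. Touati and Vincent (2020) bound the loss of the resulting policy by an approximation error, a statistical error and the bias $\lambda\ln|\mathcal A|/(1-\gamma)$. The first two terms also appear for the non-smooth algorithm MSBO (Xie and Jiang, 2020), whose statistical error is now known to be optimal in the horizon and the sample size (Xi and Xie, 2026). The bias is the term that sets SBEED apart.

Lowering $\lambda$ reduces the bias, but it also changes the assumptions, because classes that represent the soft solution at one temperature need not do so at a lower one. One would like to remove the bias afterwards, by rounding the policy, by reusing the data, or by extrapolating from several temperatures. Extrapolation is known to cancel the bias of Nesterov smoothing to any order for suitable fixed convex problems (Bach, 2021).

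In this work, we find the worst-case limit of all such procedures. Write $L=\ln|\mathcal A|/(1-\gamma)$. With one temperature, nothing beats $\lambda L$ as $\gamma\to1$. With $k$ temperatures no smaller than $\lambda$, in the range specified in Section 4, the best possible bias is

$$(1+o(1))\;\lambda L\;k^{-(2+o(1))/L}.$$

Halving the bias therefore takes about $|\mathcal A|^{0.35/(1-\gamma)}$ temperatures. The lower bound holds for any sample size, even if the data cover every policy and the learner is handed the exact soft solutions. It is attained by SBEED on suitably extrapolated classes.

## 2 Preliminaries and Setting

### 2.1 Markov Decision Processes

Let $(\mathcal S,\mathcal A,\gamma,P,R,d_0)$ be a finite discounted MDP with rewards in $[0,1]$. Set

$$A\triangleq|\mathcal A|\ge2,\qquad H\triangleq\frac1{1-\gamma},\qquad L\triangleq H\ln A.$$

A policy $\pi$ has expected discounted return $J(\pi)$ and normalized state-action occupancy $d^\pi$. An optimal policy is denoted $\pi^\star$, and $(\mathbb PV)(s,a)\triangleq\mathbb E_{s'\sim P(\cdot\mid s,a)}V(s')$.

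**Entropy Regularized MDP:** At temperature $\tau>0$, the soft-optimal value function solves

$$V^\star_\tau(s)=\tau\ln\sum_a\exp\big((R+\gamma\mathbb PV^\star_\tau)(s,a)/\tau\big).\tag{1}$$

The right side defines a $\gamma$-contraction. Let $\pi^\star_\tau$ be the associated softmax policy, and let $V^\star_0$ be the unregularized optimal value function. With $\mathcal C^\pi_\tau V\triangleq R+\gamma\mathbb PV-\tau\ln\pi$, the pair $(V^\star_\tau,\pi^\star_\tau)$ is the only solution of $V=\mathcal C^\pi_\tau V$ (Nachum et al., 2017; Dai et al., 2018).

### 2.2 Batch Reinforcement Learning

The learner sees $n$ independent transitions $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. For every $\tau$ in a set $\Lambda$, it also receives a value class $\mathcal V_\tau$, a class $\mathcal P_\tau$ of full-support policies and a helper class $\mathcal G_\tau$. Each class has at most $N$ elements. The learner may be randomized and may output any policy $\hat\pi$.

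## 3 Extrapolated SBEED

Given classes $\mathcal V,\mathcal P,\mathcal G$ and a temperature $\tau$, SBEED solves

$$\min_{V\in\mathcal V,\pi\in\mathcal P}\ \max_{g\in\mathcal G}\ \sum_{i=1}^n\big[(V(s_i)-y_i)^2-(g(s_i,a_i)-y_i)^2\big],$$

where $y_i=r_i+\gamma V(s_i')-\tau\ln\pi(a_i\mid s_i)$. We use its known guarantee in the following form, with the fourth-root term absorbed by the AM–GM inequality.

**Lemma 1** (Theorem 1 of Touati and Vincent, 2020). *Let $R_{\max}$ bound the rewards and let $B=H(R_{\max}+\tau\ln A)$. Suppose that $0\le V\le B$, $\tau\|\ln\pi\|_\infty\le B$ and $0\le g\le2B$ throughout the three classes. Define*

$$\epsilon_1=\min_{V,\pi}\|V-\mathcal C^\pi_\tau V\|_{2,\mu},\quad \epsilon_2=\max_{V,\pi}\min_g\|g-\mathcal C^\pi_\tau V\|_{2,\mu},\quad C_2=\max_{\pi\in\mathcal P\cup\{\pi^\star_\tau\}}\Big\|\frac{d^\pi}\mu\Big\|_{2,\mu}^2.$$

*For $\delta\le1/2$, with probability at least $1-\delta$,*

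$$J(\pi^\star)-J(\hat\pi)\le\tau L+H\sqrt{C_2}\;\mathcal O\Big(\epsilon_1+\epsilon_2+B\sqrt{\ln(|\mathcal V||\mathcal P||\mathcal G|/\delta)/n}\Big).$$

We now build classes for the temperature $\lambda/\rho$ out of classes for temperatures above $\lambda$. Fix a slack $\sigma\in(0,1/5)$ and a factor $\rho\ge1+\sigma$, and put

$$q=(1+\tfrac\sigma4)\tfrac L2,\qquad k=\lfloor\rho^{(1+3\sigma/4)L/2}\rfloor,\qquad\beta=\frac2{1+\rho^q},\qquad\tau(z)=\lambda\Big(\frac{1+z}{1-z}\Big)^{1/q}.$$

Let $z_0=\beta-1$ and $z_j=j\beta/(4k)$ for $1\le j\le k$. Write $\tau_j=\tau(z_j)$, so that $\tau_0=\lambda/\rho$. Let $c_1,\dots,c_k$ be the Lagrange weights for evaluating at $z_0$ a polynomial interpolated at $z_1,\dots,z_k$. Choose any $\pi_j\in\mathcal P_{\tau_j}$ and define

$$\mathcal V'=\Big\{\sum_{j=1}^kc_jV_j:V_j\in\mathcal V_{\tau_j}\Big\},\qquad\mathcal Q'=\Big\{\sum_{j=1}^kc_j(g_j+\tau_j\ln\pi_j):g_j\in\mathcal G_{\tau_j}\Big\},$$

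$$\mathcal P'=\{\operatorname{softmax}(Q/\tau_0):Q\in\mathcal Q'\},\qquad\mathcal G'=\{Q-\tau_0\ln\pi:Q\in\mathcal Q',\ \pi\in\mathcal P'\}.$$

Take $B=H(2+\tau_0\ln A)$. Discard the members of $\mathcal V'$ and $\mathcal P'$ that violate the ranges in Lemma 1, and clip $\mathcal G'$ to $[0,2B]$. *Extrapolated SBEED* runs SBEED on these classes at temperature $\tau_0$.

The weights $c_j$ can be enormous. Applying them to the classes before fitting keeps them from amplifying the sampling noise.

## 4 Analysis

Throughout, "$H$ is large" means $H\ge H_0(\sigma)$, for a threshold that depends on $\sigma$ alone. Our two assumptions are stronger than those of Lemma 1, which strengthens the lower bound.

**Assumption 1** (Concentrability). *$C\triangleq\sup_\pi\|d^\pi/\mu\|^2_{2,\mu}<\infty$, where $\pi$ ranges over all policies.*

**Assumption 2** ($\eta$-realizability on $\Lambda$). *For every $\tau\in\Lambda$,*

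$$\min_{V\in\mathcal V_\tau,\pi\in\mathcal P_\tau}\|V-\mathcal C^\pi_\tau V\|_\infty\le\eta,\qquad\max_{V\in\mathcal V_\tau,\pi\in\mathcal P_\tau}\ \min_{g\in\mathcal G_\tau}\|g-\mathcal C^\pi_\tau V\|_\infty\le\eta.$$

The first step is to measure how smoothly the soft solution depends on the temperature.

**Lemma 2** (Holomorphic extension). *Let $\sigma\in(0,1)$ and let $H$ be large. In every finite MDP, each function $\tau\mapsto V^\star_\tau(s)$ extends holomorphically to the sector $|\arg\tau|<(1-\sigma)\pi/L$, where $|\operatorname{Im}V^\star_\tau(s)|\le\pi|\tau|$.*

The sector does not depend on the rewards, the transitions or the number of states. Its angle is asymptotically optimal, since Appendix E constructs singularities at angle $(1+o(1))\pi/L$. The map $\tau(z)$ sends the unit disc into such a sector, which yields the next lemma.

**Lemma 3** (Extrapolation). *For large $H$, the temperatures $\tau_1,\dots,\tau_k$ of Section 3 lie in $[\lambda,(1+\sigma)\lambda]$. Moreover $\sum_jc_j=1$, $\sum_j|c_j|\le(2k)^{2k}$, and in every finite MDP*

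$$\Big\|\sum_{j=1}^kc_jV^\star_{\tau_j}-V^\star_{\lambda/\rho}\Big\|_\infty\le\xi\triangleq\lambda\exp(-\rho^{\sigma L/5}).$$

For the converse we allow temperatures in $[\lambda,K\lambda]$, where

$$1\le\rho\le K\le e^{\sqrt L},\qquad0<\lambda\le\frac1{200K^2\ln(AHK)}.\tag{2}$$

For comparison, Lemma 1 is vacuous once $\lambda\ge1/\ln A$.

**Lemma 4** (Matching mixtures). *Let $\sigma\in(0,1/5)$, let $H$ be large and assume (2). Let $\Lambda\subset[\lambda,K\lambda]$ satisfy $1\le|\Lambda|\le\rho^{(1-\sigma)L/2}$. There are distributions $\nu_+,\nu_-$ on a finite disjoint union of three-state MDPs such that $D(\tau)\triangleq\mathbb E_{\nu_+}V^\star_\tau-\mathbb E_{\nu_-}V^\star_\tau$ satisfies*

$$D(\tau)=0\ \text{ for all }\tau\in\Lambda,\qquad D(0)\ge(1-3\sigma)\lambda L/\rho.$$

Each three-state MDP offers a choice between more reward and more entropy. Above a critical temperature the soft policy prefers entropy, and the extra reward leaves only an exponentially small trace in the value function. The proof shows that other such MDPs can cancel this trace exactly on $\Lambda$. Hiding which actions lead to $\nu_+$ then gives our main result.

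**Theorem 1** (Lower bound). *Let $\sigma\in(0,1/5)$, let $H$ be large and assume (2). Suppose that either*

*(a) $\Lambda\subset[\lambda,K\lambda]$, $1\le|\Lambda|\le\rho^{(1-\sigma)L/2}$ and $\eta=0$; or*

*(b) $\rho\ge1+\sigma$, $\Lambda=[\lambda,K\lambda]$ and $\eta=\lambda\exp(-\rho^{(1-2\sigma)L/2})$.*

*For every $n$ and every learner, there is a finite instance with $N=1$ and $C\le12A$ that is $\eta$-realizable on $\Lambda$ and satisfies*

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge(1-5\sigma)\frac{\lambda L}\rho.$$

Both exponents are sharp.

**Theorem 2** (Performance guarantee of extrapolated SBEED). *Let $\sigma\in(0,1/5)$, let $H$ be large, and let $\rho\ge1+\sigma$ and $0<\lambda\le1/\ln A$. The set $\Lambda=\{\tau_1,\dots,\tau_k\}\subset[\lambda,(1+\sigma)\lambda]$ has at most $\rho^{(1+\sigma)L/2}$ elements. Suppose that Assumptions 1 and 2 hold with $\eta\le\lambda\exp(-\rho^{(1+\sigma)L/2})$. For $\delta\le1/2$, with probability at least $1-\delta$,*

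$$J(\pi^\star)-J(\hat\pi)\le\frac{\lambda L}\rho+H\sqrt C\;\mathcal O\bigg(\xi+H\sqrt{\frac{k\ln N+\ln(1/\delta)}n}\bigg).$$

When $C\le12A$, the term $H\sqrt C\,\xi$ is $o(\lambda L/\rho)$ as $H\to\infty$. For large $n$, the two theorems therefore agree in the leading constant and in both exponents.

**Comparison with prior analysis of the bias:** Taking $\rho=K=1$ in Theorem 1 shows that the first term of Lemma 1 is asymptotically optimal among all algorithms. In the range (2), the condition $\lambda\le\epsilon/(2L)$ in the sample complexity theorem of Touati and Vincent is thus necessary up to a factor $2+o(1)$. Upper bounds of order $\lambda L$ are standard (Geist et al., 2019). Müller and Cayci (2024) prove nearly matching bounds on the loss of $\pi^\star_\lambda$, which is exponentially small in $1/\lambda$ for a fixed MDP. Their rates, like the expansions of Bach (2021), depend on the instance. Ours are uniform over instances and cover arbitrary procedures.

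**Comparison with batch lower bounds:** Foster et al. (2022) obtain hardness without completeness, and Liu et al. (2026) obtain it under partial coverage. We borrow from them the device of a large layer of states with hidden group labels. Theorem 1(a) has both completeness and all-policy coverage, and its loss persists for every $n$, unlike the statistical bound of Xi and Xie (2026).

**Comparison with analytic continuation:** Real analyticity of soft values in the temperature is known (see Letcher et al., 2026). Extrapolation through a zero-free region is the basis of Barvinok's (2016) interpolation method, and Raj et al. (2026) give a zero-free wedge for a single partition function. Lemma 2 treats the infinitely nested logarithms and expectations in (1). Trefethen (2020) explains why continuation along a narrow channel is exponentially costly for general analytic functions. Lemma 4 shows that soft value functions already incur this cost.

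## 5 Conclusion and Future Work

The smoothing bias of SBEED is forced by its assumptions. Dividing it by $\rho$ takes $\rho^{(1+o(1))L/2}$ temperatures and a doubly exponentially small approximation error. Our lower bound concerns long horizons, the range (2) and independent transitions. It remains open how much whole trajectories help, and whether the factor $k$ in the statistical term of Theorem 2 is needed.

## A Outline

1. Appendix B collects notation.
2. Appendices C, D and E prove Lemmas 2, 3 and 4.
3. Appendices F and G prove Theorems 1 and 2.
4. Appendix H contains the technical Lemmas 5 to 8.

## B Notations

| Symbol | Meaning |
|---|---|
| $A,\ H,\ L$ | number of actions, $1/(1-\gamma)$, and $H\ln A$ |
| $\lambda,\ \Lambda$ | lowest allowed temperature, and set of available temperatures |
| $\rho,\ \sigma$ | bias reduction factor, and slack |
| $\eta,\ \xi$ | realizability error, and extrapolation error |
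| $\mathcal O,\ \mathcal O_\sigma$ | bounds up to absolute constants, and up to constants depending on $\sigma$ |

Other symbols are local to the appendix in which they are defined. For complex $|z|\le1/2$, $\ln(1+z)$ is the principal branch, so $|\ln(1+z)|\le2|z|$.

## C Proof of Lemma 2

Let $V^{(j)}_\tau$ be the iterates of (1), starting from $V^{(0)}_\tau=0$. For $\tau$ in the sector with $\arg\tau\ge0$, put

$$\kappa=\tan(\arg\tau),\qquad\phi(z)=\operatorname{Im}z+\kappa\operatorname{Re}z,\qquad I_\tau=[-\sigma/2,\ \kappa L+\sigma/2].$$

For large $H$ we have $\kappa L\le\pi-3\sigma$, so $I_\tau$ has length at most $\pi-2\sigma$. Note that $\phi(V/\tau)=\operatorname{Im}V/\operatorname{Re}\tau$.

We show by induction that $V^{(j)}_\tau(s)$ extends holomorphically to the sector, with $\phi(V^{(j)}_\tau(s)/\tau)\in I_\tau$ in its upper half. This is clear for $j=0$. Given the claim for $j$, let $z_a=(R+\gamma\mathbb PV^{(j)}_\tau)(s,a)/\tau$. Rewards are real, so $\phi(z_a)\in\gamma I_\tau$. By Lemma 7, $\sum_ae^{z_a}$ has a logarithm whose $\phi$-value lies in

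$$\Big[-\frac{\gamma\sigma}2-\frac\sigma{2H},\ \ \gamma\kappa L+\frac{\gamma\sigma}2+\kappa\ln A+\frac\sigma{2H}\Big]=I_\tau.$$

For real $\tau$ this holds trivially. By conjugation, the sum has no zero in the whole sector. It therefore has a holomorphic logarithm $Z(\tau)$ that is real on the real axis.

In the upper half, $\phi(Z(\tau))\in I_\tau+2\pi\mathbb Z$. These translates are separated and move continuously with $\tau$, and $\phi(Z(\tau))=0$ on the real axis. Connectedness gives $\phi(Z(\tau))\in I_\tau$. Setting $V^{(j+1)}_\tau(s)=\tau Z(\tau)$ completes the induction.

Thus $|\operatorname{Im}V^{(j)}_\tau(s)|\le\pi|\tau|$ in the sector, and the iterates converge to $V^\star_\tau(s)$ for real $\tau>0$. Lemma 5, applied along chains of discs, shows that they are locally uniformly bounded. By Vitali's theorem they converge to the required extension. ∎

## D Proof of Lemma 3

Since $0<z_j\le1/4$, we have $\lambda\le\tau_j\le(5/3)^{1/q}\lambda\le(1+\sigma)\lambda$. Interpolation reproduces constants, so $\sum_jc_j=1$.

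Put $T=\rho^{\sigma L}\ge(1+\sigma)^{\sigma L}$, which is large when $H$ is. Since $\beta\ge\rho^{-q}$, we have $k\beta\ge T^{1/4}/2\ge1$. The nodes are at least $\beta/(4k)$ apart and $|z_0-z_j|\le1$. Hence $\sum_j|c_j|\le k(4k/\beta)^{k-1}\le(2k)^{2k}$.

The map $\tau(z)$ sends the unit disc into $|\arg\tau|<\pi/(2q)\le(1-\sigma/5)\pi/L$. By Lemma 2, $f(z)=V^\star_{\tau(z)}(s)-V^\star_\lambda(s)$ is holomorphic in the disc, with $|\operatorname{Im}f(z)|\le2\pi\lambda/(1-|z|)$. Lemma 5 with outer radius $1-\beta/8$ gives $|f|=\mathcal O(\lambda\beta^{-2})$ on the circle $|\zeta|=1-\beta/4$. Hermite's formula on this circle reads

$$f(z_0)-\sum_{j=1}^kc_jf(z_j)=\frac1{2\pi i}\oint\frac{f(\zeta)}{\zeta-z_0}\prod_{j=1}^k\frac{z_0-z_j}{\zeta-z_j}\,d\zeta.$$

Here $|\zeta-z_0|\ge3\beta/4$. Each factor of the product has modulus at most $(1-3\beta/4)/(1-\beta/2)\le1-\beta/4$. The error is therefore

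$$\mathcal O(\lambda\beta^{-3}e^{-k\beta/4})=\mathcal O(\lambda T^{3/\sigma}e^{-T^{1/4}/8}),$$

which is at most $\lambda e^{-T^{1/5}}=\xi$ for large $H$. ∎

## E Proof of Lemma 4

Write $\Lambda=\{\tau_1,\dots,\tau_k\}$ and set

$$p=\frac{(1-\sigma)L}2,\qquad\theta=\frac\pi{2p},\qquad b=\gamma L-1,\qquad\alpha=\arctan\frac{2\pi}b,\qquad U=LK,$$

$$\lambda_-=4^{-1/p}\lambda/\rho,\qquad\lambda_+=4^{1/p}\rho K\lambda,\qquad\Omega=\{\lambda_-\le|\tau|\le\lambda_+,\ |\arg\tau|\le\theta\}.$$

For large $H$,

$$\pi/b+\sigma/L\le\theta\le\alpha,\qquad\lambda_+\le2K^2\lambda,\qquad\lambda_+/\lambda_-\le4K^3.$$

Since $K\le e^{\sqrt L}$, every fixed power of $U$ is $e^{o(L)}$.

### E.1 The three-state MDPs and the dual problem

For $v\in[0,\gamma]$ and $r\in[0,1]$, consider the following states.

- *Flat* is absorbing, and every action pays $r$.
- *Peak* is absorbing. Action 1 pays $1$ and the others pay $0$.
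- *Fork* pays $r$ under every action. Action 1 leads to peak. Any other action leads to flat with probability $v/\gamma$ and to peak otherwise.

Their values at $\tau=0$ are $Hr$, $H$ and $r+\gamma H$. For $\tau>0$, equation (1) gives

$$F^r_{\rm flat}=Hr+\tau L,\qquad F_{\rm peak}=H+\tau h(\tau),\qquad F^{v,r}_{\rm fork}=r+\gamma F_{\rm peak}+\tau\ln(1+e^{X(\tau)}),$$

where

$$h(\tau)=H\ln\big(1+(A-1)e^{-1/\tau}\big),\qquad X(\tau)=\ln(A-1)+v\big(L-h(\tau)\big)-\frac{vH(1-r)}\tau.$$

If $0<|\tau|\le4\lambda_+$ and $|\arg\tau|\le\alpha$, then (2) gives $\operatorname{Re}(1/\tau)\ge20\ln(AHK)$. On this region $h$ is holomorphic and

$$|h(\tau)|\le2AH(AHK)^{-20}\le U^{-18}.\tag{3}$$

Let $\mathcal F$ be the set of finite convex combinations of all these value functions, and define

$$\epsilon=\sup\{D(0):D\in\mathcal F-\mathcal F,\ D=0\text{ on }\Lambda\}.$$

It suffices to prove $\epsilon>(1-3\sigma)\lambda L/\rho$. By Lemma 6, there is a functional $\ell(f)=\sum_jc_jf(\tau_j)$ with real weights such that

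$$|D(0)-\ell(D)|\le\epsilon\quad\text{for all }D\in\mathcal F-\mathcal F.\tag{4}$$

Let $M$ be the supremum of $|\ell(f)|$ over functions $f$ holomorphic near $\Omega$ with $|f|\le1$ on $\Omega$. It is finite because $\Lambda\subset\Omega$. We will bound $M$ in terms of $\epsilon$.

Write $\ell(\tau)=\sum_jc_j\tau_j$. Applying (4) to $F^1_{\rm flat}-F_{\rm peak}$ gives

$$L|\ell(\tau)|\le\epsilon+M\lambda_+U^{-18}.\tag{5}$$

### E.2 Bound on $\ell$ along a scale-invariant family

For $t>0$, define $X_t(\tau)=b(1-t/\tau)$ and $G_t(\tau)=\tau\ln(1+e^{X_t(\tau)})$.

**Case $t\le2\lambda_+$.** In the sector $|\arg\tau|\le\alpha$, the only zeros of $1+e^{X_t}$ are $\zeta=t/(1+i\pi/b)$ and $\bar\zeta$, and both are simple. We tune a fork to have these zeros too. Write $h(\zeta)=h_1+ih_2$ and choose

$$v=\frac{b-\ln(A-1)}{L-h_1+bh_2/\pi},\qquad vH(1-r)=bt\Big(1-\frac{vh_2}\pi\Big).$$

By (3), the denominator lies in $[L-1,L+1]$, so $1/2\le v\le\gamma$. Also $0\le1-r\le2t\ln A\le1$ by (2). The parameters are therefore valid. Substitution gives

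$$X(\tau)-X_t(\tau)=v\big(h_1-h(\tau)\big)+\frac{vbh_2}\pi\Big(\frac t\tau-1\Big),\tag{6}$$

which vanishes at $\zeta$ and $\bar\zeta$. Consequently

$$\psi\triangleq\frac{1+e^X}{1+e^{X_t}}-1=\frac{e^{X-X_t}-1}{1+e^{-X_t}}$$

is holomorphic near the region $\{\min(\lambda_-,t/2)\le|\tau|\le4\lambda_+,\ |\arg\tau|\le\alpha\}$, which contains $\Omega$. In this region $t/|\tau|\le8K^3$, so (6) is $\mathcal O(U^{-15})$.

On the boundary of the region, $|1+e^{-X_t}|\ge1/2$. On the two arcs this holds because $|\operatorname{Re}X_t|\ge b/2$, and on the two rays it follows from Lemma 8(i). By the maximum principle $\psi=\mathcal O(U^{-15})$, so $|\tau\ln(1+\psi)|\le\lambda_+U^{-14}$ on $\Omega$.

The difference $F^{v,r}_{\rm fork}-F^{0,r}_{\rm fork}$ vanishes at $\tau=0$ and equals $G_t+\tau\ln(1+\psi)-\tau\ln A$ on $\Lambda$. By (4) and (5),

$$|\ell(G_t)|\le2\epsilon+2M\lambda_+U^{-14}.$$

**Case $t>2\lambda_+$.** On $\Omega$ we have $\operatorname{Re}X_t\le-bt/(4\lambda_+)$, so $|\ell(G_t)|\le2M\lambda_+e^{-bt/(4\lambda_+)}$.

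Integrating the two bounds gives

$$I\triangleq\int_0^\infty|\ell(G_t)|\,dt\le4\lambda_+\epsilon+5M\lambda_+^2U^{-14}.\tag{7}$$

### E.3 Bound on $\ell$ at complex powers

Let $Y$ be a standard logistic variable and $W=1+Y/b$. Since $\ln(1+e^x)=\mathbb E(x+Y)_+$, we have $G_t(\tau)=b\,\mathbb E(\tau W-t)_+$ for $\tau>0$. For real $\omega$, Fubini's theorem gives

$$\int_0^\infty G_t(\tau)\,t^{i\omega}dt=\frac{b\,\chi(\omega)\,\tau^{2+i\omega}}{(1+i\omega)(2+i\omega)},\qquad\chi(\omega)\triangleq\mathbb E[W^{2+i\omega};W>0].$$

Applying $\ell$ and Lemma 8(ii), we obtain

$$|\ell(\tau^{2+i\omega})|\le\frac2b(2+|\omega|)^2e^{\pi|\omega|/b}\,I.\tag{8}$$

### E.4 Bound on $M$

This is the only step that uses the size of $\Lambda$. Put $w_j=\ln\tau_j$. On the strip $|\operatorname{Im}w|\le\theta$, define

$$\Phi(w)=\sum_{j=1}^k\frac{c_j\tau_j^2}{\sinh(p(w-w_j))},\qquad\Pi(w)=\prod_{j=1}^k\tanh\frac{p(w-w_j)}2.$$

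For real $x$, we have $\sinh(p(x\pm i\theta))=\pm i\cosh(px)$ and the Fourier identity $\operatorname{sech}(px)=\frac\theta\pi\int_{\mathbb R}e^{-i\omega x}\operatorname{sech}(\theta\omega)\,d\omega$. Together with (8) and $\theta-\pi/b\ge\sigma/L$, these give

$$|\Phi(x\pm i\theta)|\le\frac{4\theta I}{\pi b}\int_{\mathbb R}(2+|\omega|)^2e^{-\sigma|\omega|/L}d\omega=\mathcal O_\sigma(LI).$$

The zeros of $\Pi$ cancel the poles of $\Phi$. On the edges of the strip $|\Pi|=1$, and $\Phi\Pi\to0$ at both ends. By the maximum principle, $|\Phi\Pi|=\mathcal O_\sigma(LI)$ in the whole strip.

Consider the rectangle $\ln\Omega$. On its vertical sides, $e^{-p|\operatorname{Re}w-w_j|}\le1/(4\rho^p)\le1/(4k)$ for every $j$. The inequality $|\tanh(z/2)|\ge1-2e^{-|\operatorname{Re}z|}$ then gives $|\Pi|\ge(1-\frac1{2k})^k\ge\frac12$ on those sides. Hence $|\Phi|=\mathcal O_\sigma(LI)$ on the entire boundary of the rectangle, whose length is $\mathcal O(K)$.

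For $f$ holomorphic near $\Omega$, the residue theorem on this boundary gives

$$\ell(f)=\frac p{2\pi i}\oint f(e^w)\,e^{-2w}\,\Phi(w)\,dw.$$

Therefore $M=\mathcal O_\sigma(L^2KI/\lambda_-^2)$, which is at most $U^8I/\lambda_+^2$ for large $H$. Inserting (7) yields $M\le4U^8\epsilon/\lambda_++5MU^{-6}$. Since $M$ is finite,

$$M\lambda_+\le8U^8\epsilon,\qquad\text{and by (5),}\qquad|\ell(\tau)|\le2\epsilon/L.\tag{9}$$

### E.5 Bound on $\epsilon$

Take $t=(1-\sigma)\lambda_-$, $v=\gamma$ and $r=1-t\ln A$. The difference $D=F^{\gamma,r}_{\rm fork}-F^r_{\rm flat}$ satisfies

$$D(0)=\gamma Lt,\qquad D(\tau)=\tau\ln\frac{A-1}A+\tau\ln(1+e^{-X(\tau)}).$$

On $\Omega$ we have $\operatorname{Re}X\ge\gamma L(1-t/\lambda_-)-1=\gamma\sigma L-1$. By (4) and (9),

$$\gamma Lt\le\epsilon+|\ell(\tau)|+6M\lambda_+e^{-\gamma\sigma L}\le\epsilon\Big(1+\frac2L+48U^8e^{-\gamma\sigma L}\Big)\le(1+\sigma)\epsilon.$$

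For large $H$, it follows that

$$\epsilon\ge\gamma\,4^{-1/p}\,\frac{1-\sigma}{1+\sigma}\cdot\frac{\lambda L}\rho>(1-3\sigma)\frac{\lambda L}\rho.\qquad∎$$

## F Proof of Theorem 1

### F.1 Choice of the mixtures

We first obtain $\nu_\pm$ with $D(0)\ge(1-3\sigma)\lambda L/\rho$ and $|D|\le\eta$ on $\Lambda$. In case (a), this is Lemma 4.

In case (b), apply Lemma 4 to a geometric grid of $k=\lfloor\rho^{(1-\sigma)L/2}\rfloor$ points from $\lambda$ to $K\lambda$. Fix $\tau\in\Lambda$. By Lemma 2 with slack $1/4$, $f(z)=D(\tau e^{z/L})$ is holomorphic near $|z|\le2$, with $|\operatorname{Im}f|=\mathcal O(K\lambda)$.

Since $\ln(1+\sigma)\le\ln K\le\sqrt L$, the grid supplies $j\ge k/(5L^{3/2})\ge1$ zeros of $f$ in $|z|\le1/4$. Lemma 5 and the presence of a zero give $|f|=\mathcal O(K\lambda)$ on the unit disc. Jensen's formula then gives $|D(\tau)|=\mathcal O(K\lambda4^{-j})$. This is at most $\eta$ for large $H$, because $\rho^{\sigma L/2}\ge(1+\sigma)^{\sigma L/2}$ exceeds any fixed power of $L$.

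### F.2 The instances

Let $m$ be the smallest power of two with $m\ge1/\sigma$, and let $S=\lceil2n^2/\sigma\rceil$. Split the actions into two nonempty sets, left and right. The MDP has three parts.

1. The initial state is the root of a deterministic binary tree of depth $\log_2m$, with $m-1$ states and $m$ exits.
2. A hidden layer of $mS$ states is partitioned into $m$ groups of size $S$. Exit $i$ leads to a uniformly random state of group $i$.
3. The last part is the union of three-state MDPs charged by $\nu_++\nu_-$. Under every action, the states of one special group $i^\star$ move according to $\nu_+$. All other hidden states move according to $\nu_-$.

Rewards are zero in the first two parts. Draw the partition and $i^\star$ uniformly and independently.

**Concentrability.** Let $\mu$ choose actions uniformly. It spreads mass $1/4$ uniformly over the tree and mass $1/4$ uniformly over the hidden layer. Each state of a three-state component $E$ receives mass $(\nu_+(E)+\nu_-(E))/12$.

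Each state of the first two parts can be visited at most once, and a given hidden state is visited with probability at most $1/S$. Hence $d^\pi/\mu\le4mA/H$ there. In a component $E$, we have $d^\pi(s)\le\nu_+(E)+\nu_-(E)$. For large $H$, this gives $C\le\sup_\pi\|d^\pi/\mu\|_\infty\le12A$.

**Realizability.** Let $(V_\tau,\pi_\tau)$ be the soft-optimal pair of the reference MDP in which every hidden state moves according to $\nu_-$. This pair depends on neither the partition nor $i^\star$. Take $\mathcal V_\tau=\mathcal G_\tau=\{V_\tau\}$ and $\mathcal P_\tau=\{\pi_\tau\}$. In the true MDP, $\mathcal C^{\pi_\tau}_\tau V_\tau-V_\tau$ equals $\gamma D(\tau)$ on group $i^\star$ and zero elsewhere. Assumption 2 follows.

### F.3 Bound on the loss

Modify the dataset by replacing the occurrences of hidden states with a uniformly random sequence of distinct hidden states. Averaged over the hidden layer, the next-state law is $\frac1m\nu_++\frac{m-1}m\nu_-$. The law of the modified dataset therefore does not depend on $i^\star$.

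Generate the partition by a uniformly random relabeling of a fixed partition. If no hidden state occurs twice, the observed labels are already a uniform sequence of distinct states, independent of the rest of the data. The real and modified datasets can thus be coupled to agree on this event. Each transition contains at most one hidden state, and contains any given one with probability at most $1/S$. A repetition therefore has probability at most $n^2/S\le\sigma/2$.

Let $p_i$ be the probability that $\hat\pi$ takes exit $i$. On the modified dataset $\mathbb Ep_{i^\star}=1/m$, so on the real one $\mathbb Ep_{i^\star}\le3\sigma/2$. Even if $\hat\pi$ acts optimally after leaving the tree,

$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ge\gamma^{1+\log_2m}\,(1-\mathbb Ep_{i^\star})\,D(0)\ge(1-5\sigma)\frac{\lambda L}\rho,$$

where we used $\gamma^{1+\log_2m}\ge1-\sigma/2$ for large $H$. Some fixed partition and $i^\star$ attain at least this average. ∎

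## G Proof of Theorem 2

The bound on $\eta$ gives $\ln(\lambda/\eta)\ge k\rho^{\sigma L/8}$. For large $H$, this exceeds $\ln H+2k\ln(2k)+\rho^{\sigma L/5}$. By Lemma 3,

$$H\eta\sum_j|c_j|\le\xi.\tag{10}$$

**The helper class.** For each $V_j\in\mathcal V_{\tau_j}$, Assumption 2 provides $g_j\in\mathcal G_{\tau_j}$ such that $g_j+\tau_j\ln\pi_j$ is within $\eta$ of $R+\gamma\mathbb PV_j$. By (10) and $\sum_jc_j=1$, every $V\in\mathcal V'$ has some $Q\in\mathcal Q'$ with

$$\|Q-R-\gamma\mathbb PV\|_\infty\le\xi.\tag{11}$$

For retained $V$ and $\pi$, the target $\mathcal C^\pi_{\tau_0}V$ lies in $[0,2B]$, so clipping does not increase the error. Thus $\epsilon_2\le\xi$.

**The value and policy classes.** If $\|V-\mathcal C^\pi_\tau V\|_\infty\le\eta$, the contraction in (1) moves $V$ by at most $\eta$, so $\|V-V^\star_\tau\|_\infty\le H\eta$. By (10) and Lemma 3, some $\bar V\in\mathcal V'$ is within $2\xi$ of $V^\star_{\tau_0}$. By (11), some $\bar Q\in\mathcal Q'$ is within $3\xi$ of $R+\gamma\mathbb PV^\star_{\tau_0}$. Its softmax policy $\bar\pi$ satisfies $\tau_0\|\ln\bar\pi-\ln\pi^\star_{\tau_0}\|_\infty\le6\xi$.

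We have $\tau_0L\le V^\star_{\tau_0}\le B-H$ and $\tau_0\|\ln\pi^\star_{\tau_0}\|_\infty\le B-H$. Since $\xi\le\tau_0\le1/\ln2$, neither $\bar V$ nor $\bar\pi$ is discarded when $H$ is large. Comparison with $V^\star_{\tau_0}=\mathcal C^{\pi^\star_{\tau_0}}_{\tau_0}V^\star_{\tau_0}$ gives $\epsilon_1\le10\xi$.

Finally, $|\mathcal V'||\mathcal P'||\mathcal G'|\le N^{4k}$, $B\le3H$ and $C_2\le C$. Lemma 1 with $\tau=\tau_0$ and $R_{\max}=2$ completes the proof. ∎

## H Technical Lemmas

**Lemma 5** (Borel–Carathéodory inequality). *If $f$ is holomorphic near $|z|\le r_2$ and $|\operatorname{Im}f|\le a$ there, then $|f(z)-f(0)|\le4ar_1/(r_2-r_1)$ for $|z|\le r_1<r_2$.*

**Lemma 6** (Smolyak; see Bakhvalov, 1971). *Let $\mathcal K\subset\mathbb R\times\mathbb R^k$ be nonempty, bounded, convex and symmetric about the origin. Let $\epsilon=\sup\{x:(x,0)\in\mathcal K\}$. There is $c\in\mathbb R^k$ with $|x-c\cdot y|\le\epsilon$ for all $(x,y)\in\mathcal K$.*

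*Proof.* The function $y\mapsto\sup\{x:(x,y)\in\mathcal K\}$ is concave, and $0$ lies in the relative interior of its domain. A supergradient $c$ at $0$ gives $x\le\epsilon+c\cdot y$. Symmetry gives the other inequality. ∎

**Lemma 7** (Complex log-sum-exp). *Let $\sigma\in(0,1)$, let $H$ be large, and let $0<\kappa\le\pi/L$ and $\phi(z)=\operatorname{Im}z+\kappa\operatorname{Re}z$. Suppose that $\phi(z_1),\dots,\phi(z_A)\in[l,u]$ with $u-l\le\pi-2\sigma$. Then $\sum_ae^{z_a}=e^Z$ for some $Z$ with*

$$l-\frac\sigma{2H}\le\phi(Z)\le u+\kappa\ln A+\frac\sigma{2H}.$$

*Proof.* After a real shift, assume $\max_a\operatorname{Re}z_a=0$. Call $a$ *heavy* if $\operatorname{Re}z_a\ge-\sigma L/\pi$. Heavy terms have $\operatorname{Im}z_a\in[l,u+\sigma]$, an interval of length at most $\pi-\sigma$. Their exponentials lie in a convex cone, so they sum to $e^{Z_1}$ with $\operatorname{Im}Z_1\in[l,u+\sigma]$. Projection onto the bisector of the cone gives $|e^{Z_1}|\ge\sin(\sigma/2)$.

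The other terms have total modulus at most $A^{1-\sigma H/\pi}\le2^{1-\sigma H/\pi}$. For large $H$, the full sum therefore has a logarithm $Z$ with $|\phi(Z-Z_1)|\le\sigma/(2H)$. It remains to show that $l\le\phi(Z_1)\le u+\kappa\ln A$.

Let $\theta=\arctan\kappa\le\sigma$. For $|y|\le\pi$,

$$\sin(y+\theta)\le e^{y/\kappa}\sin\theta.\tag{12}$$

Indeed, if $y+\theta\in(0,\pi)$, this is the tangent-line bound for the concave function $\ln\sin$. Otherwise the left side is nonpositive.

For heavy $a$, write $z_a-Z_1=x_a+iy_a$, so that $|y_a|\le\pi-\sigma$. The sums below run over heavy indices, for which $\sum_ae^{x_a+iy_a}=1$. Multiplying this identity by $e^{i\theta}$ and using (12),

$$\sin\theta=\sum_ae^{x_a}\sin(y_a+\theta)\le\sin\theta\sum_ae^{\phi(z_a-Z_1)/\kappa}\le Ae^{(u-\phi(Z_1))/\kappa}\sin\theta.$$

This is the upper bound. Next let $o$ minimize $y_a$. All angles $y_a-y_o+\theta$ lie in $[0,\pi]$, so

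$$e^{x_o}\sin\theta\le\sum_ae^{x_a}\sin(y_a-y_o+\theta)=\sin(\theta-y_o)\le e^{-y_o/\kappa}\sin\theta.$$

Hence $\phi(z_o-Z_1)\le0$, and $\phi(Z_1)\ge l$. ∎

**Lemma 8** (Logistic estimates). *The following hold once $b$ exceeds an absolute constant.*

*(i) If $x=b(s-1)\pm2\pi is$ with $s\ge0$, then $|\cosh(x/2)|^2\ge\frac12\cosh^2(\operatorname{Re}x/2)$ and $|1+e^x|^2\ge\frac12$.*

*(ii) Let $Y$ have density $\varphi(x)=1/(4\cosh^2(x/2))$ and let $W=1+Y/b$. Then $\chi(\omega)=\mathbb E[W^{2+i\omega};W>0]$ satisfies $|\chi(\omega)|\ge\frac12e^{-\pi|\omega|/b}$ for all real $\omega$.*

*Proof.* For (i), $|\cosh(x/2)|^2=\cosh^2(\operatorname{Re}x/2)-\sin^2(\pi s)$. When $b\ge9$,

$$\sin^2(\pi s)\le\pi^2(s-1)^2\le\tfrac12\cosh^2\big(b(s-1)/2\big).$$

This proves the first claim. Multiplying it by $4e^{\operatorname{Re}x}$ gives $|1+e^x|^2\ge\frac12(1+e^{\operatorname{Re}x})^2\ge\frac12$.

For (ii), conjugation lets us assume $\omega\ge0$. As $b\to\infty$, dominated convergence gives, uniformly in $x\in[0,1]$,

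$$\chi(bx)\to\mathbb Ee^{ixY}=\frac{\pi x}{\sinh\pi x}\ge e^{-\pi x}.$$

This settles $\omega\le b$. For $\omega>b$, write

$$\chi(\omega)=\int_0^\infty y^{2+i\omega}\,b\,\varphi(b(y-1))\,dy$$

and rotate the contour to the ray $y=s(1+2\pi i/b)$. The arcs at zero and infinity contribute nothing. The only pole crossed is $y_1=1+i\pi/b$. Near it, $b\varphi(b(y-1))$ equals $-1/(b(y-y_1)^2)$ plus a holomorphic function. The pole therefore contributes a term of modulus

$$\frac{2\pi}b\,|2+i\omega|\,|y_1^{1+i\omega}|\ge2\pi e^{-\omega\arg y_1}.$$

By (i), the integral along the new ray has modulus at most

$$2\,|1+2\pi i/b|^3\;\mathbb E[W^2]\;e^{-\omega\arctan(2\pi/b)}\le3e^{-\omega\arg y_1}.$$

Since $\arg y_1\le\pi/b$, we conclude that $|\chi(\omega)|\ge(2\pi-3)e^{-\pi\omega/b}$. ∎
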